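# Expert Advice When the Experts Set the Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

In expert advice with costly observations, a learner pays $p_i$ for each query to expert $i$, and low prices let it beat the bandit rate $\sqrt{KT}$. We ask what happens when the $K$ experts choose these prices to maximize their revenue. For stochastic losses over $T$ rounds, we study the learner's *overpayment*: its losses and fees, minus what price competition would charge a buyer who knew every expert's quality.

Among algorithms with regret at most $R$ at every price vector, the optimal worst-case equilibrium overpayment is $\widetilde\Theta(KT/R)$. This holds from $R\approx\sqrt{KT}$ to $R=K\sqrt T$, and up to $R\approx T$ if prices can be quoted finely. A minimax-optimal learner therefore pays the bandit rate even when advice is free to produce. Our algorithm, `RETAIN`, attains the tradeoff at every price vector that survives iterated elimination of dominated prices. When the best expert leads by $\Delta$, the learner can pay less than the informed buyer. The optimal saving is $(2+o(1))\sqrt{\Delta RT}$ for $\sqrt{KT}\log^{3/2}T\ll R\ll\Delta T$. We also show that every algorithm with regret $R$ overpays by $O(R\log(eT/R))$ in every Nash equilibrium.

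## 1 INTRODUCTION

Annotators on a labor platform quote their own rates, and providers of language models publish their own fees. A buyer who does not know which supplier is best has to pay several of them to find out. The suppliers can anticipate this when they choose what to charge.

Reyzin, Saha and Wu [2026] model the buyer's side of this market. In each round, the learner queries a set $S_t$ of experts, pays $\sum_{i\in S_t}p_i$, and follows one queried expert. It competes with the expert whose loss plus price is smallest. Querying $m$ experts per round reduces the statistical part of the regret to about $\sqrt{KT/m}$, which is worthwhile when prices are low.

A price plays two roles in this model. It is part of the cost of following an expert, and it is the cost of learning about that expert. Experts compete in the first role. In the second, each is the only source of information about itself. This paper asks: **if the experts set the prices, does the learner ever get the benefit of cheap observations?**

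We take the case most favorable to low prices, in which advice costs nothing to produce. The answer is that the benefit has to be bought with a weaker regret guarantee. Up to logarithms, equilibrium overpayment $\sqrt{KT/m}$ is attainable exactly when the learner accepts worst-case regret $\sqrt{mKT}$.

### 1.1 RELATED WORK

**Paid Observations.** Seldin et al. [2014] proved regret $O(\sqrt{(K/m)T\log K})$ with $m$ queries per round. They also studied paid observations, including arm-dependent costs. Yun et al. [2018] treat paid observations in addition to bandit feedback, and Tsuchiya and Ito [2024] give best-of-both-worlds bounds. In these works, and in Reyzin et al. [2026], prices are given.

**Strategic Arms.** The closest work is that of Braverman et al. [2019], whose arms may keep part of each reward. They show that adversarial no-regret algorithms admit collusive approximate equilibria, and they give a mechanism that earns the second-best mean. We use the same benchmark. Ben Yahmed et al. [2024] come within $O(\sqrt{KT\log T})$ of it when arms cannot overreport, using successive elimination and final bonuses. Our retainers serve a purpose similar to their bonuses. Esmaeili et al. [2025] combine an equilibrium guarantee with a fallback guarantee, each up to $o(T)$. Kleine Buening et al. [2024] bound regret in every equilibrium when arms choose click rates.

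These models are formally incomparable with ours, where prices are posted once and money moves only through queries. We know of no earlier tradeoff between the rates of the equilibrium guarantee and the worst-case guarantee.

**Price Competition.** Search costs and captive demand are classical sources of market power [Diamond, 1971, Varian, 1980]. Small perturbations can sustain sizable profits in the Bertrand game [Baye and Morgan, 2004]. Bergemann and Välimäki [1996] study sellers who reprice while a Bayesian buyer experiments, and Maiti et al. [2026] study sellers who are themselves no-regret learners. Solving pricing games by iterated dominance follows Milgrom and Roberts [1990].

**Playing Against a Learner.** Lin and Chen [2024] show that a principal facing an agent with regret $R$ loses $O(\sqrt{RT})$ relative to its Stackelberg value, and that this order can be attained. Theorem 11 is their margin argument, applied here with the exact constant. Our matching algorithm draws on inverse-gap weighting [Abe and Long, 1999] and on the unit-elastic demand of Roesler and Szentes [2017].

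**Main Contributions.**

- **A Guarantee for Every Algorithm.** Under any algorithm with regret $R$, at most one expert earns more than $O(R)$ in a Nash equilibrium. The overpayment is $O(R\log(eT/R))$ (Theorem 1).
- **Worst-Case Bounds.** `RETAIN` has regret $R$ and overpayment $\widetilde O(KT/R+\sqrt T)$ in all Nash and correlated equilibria (Theorem 2). Finely quoted prices remove the $\sqrt T$ term (Theorem 5).
- **Instance-Dependent Bounds.** The same algorithm turns its regret allowance into a saving of about $2\sqrt{\Delta RT}$ (Theorem 7, Corollary 8).
- **Matching Lower Bounds.** The rate $KT/R$ is optimal up to logarithmic factors, and the constant $2$ is optimal (Theorems 9 and 11).

## 2 PROBLEM SETTING

There are $K\ge2$ experts and $T\ge K$ rounds. The learner first commits to an algorithm. The experts then simultaneously post prices $p=(p_1,\dots,p_K)$, which the learner sees and which stay fixed. In round $t$, the learner chooses $S_t\subseteq[K]$ and $I_t\in S_t$. It then observes $\{\ell_t(i)\}_{i\in S_t}$ and incurs $\ell_t(I_t)+\sum_{i\in S_t}p_i$.

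**Assumption 1** (Stochastic losses; posted prices)**.** *(i) The losses $\ell_t(i)\in[0,1]$ are independent across rounds and experts, and those of expert $i$ have a fixed distribution with mean $\mu_i$. The experts know these distributions and the learner does not. (ii) Prices lie in $\mathcal P=\{0,1/N,\dots,1\}$, for an integer $N\ge T$.*

For the analysis, we number the experts so that $\mu_1\le\dots\le\mu_K$, and set $\Delta:=\mu_2-\mu_1$. Expert $i$'s *offer* is $\theta_i:=\mu_i+p_i$, and $\theta_\star:=\min_i\theta_i$. Let $O_i$ be the number of queries to expert $i$. Its revenue and the learner's bill are

$$U_i(p):=p_i\,\mathbb E[O_i],\qquad B(p):=\mathbb E\Big[\sum_{t=1}^T\mu_{I_t}\Big]+\sum_{i}U_i(p).$$

An algorithm is **$R$-safe** if its regret $B(p)-T\theta_\star$ is at most $R$ for every instance and every $p\in\mathcal P^K$. This protects the learner when prices reflect real costs or mistakes. Any bound on the expected hindsight regret of Reyzin et al. [2026] implies the same bound on this regret.

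A buyer who knows the means and takes the best offer pays $\mu_2$ per round in the usual Bertrand outcome, where expert 1 charges $\Delta$. We therefore define the **overpayment**

$$W(p):=B(p)-T\mu_2 .$$

The experts play a finite game with payoffs $U_i$, so a mixed Nash equilibrium exists. The minimax overpayment is

$$W^\star(R):=\inf_{R\text{-safe algorithms}}\ \sup_{\text{instances}}\ \sup_{\text{Nash equilibria}}\mathbb E[W(p)].$$

Our algorithm needs less than equilibrium play. Suppose sets $Q_i\subseteq\mathcal P$ are such that each price in $Q_i$ is a best response to some distribution on $\prod_{j\ne i}Q_j$. Then every vector in $\prod_iQ_i$ is called **rationalizable**. These are the vectors that survive iterated elimination of strictly dominated prices [Pearce, 1984]. The marginal supports of any Nash or correlated equilibrium form such sets.

Let $x_i(p)$ be the expected fraction of rounds in which $i$ is followed, and let $Z_i:=\min_{j\ne i}\theta_j$. The regret equals

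$$T\sum_ix_i(\theta_i-\theta_\star)+\sum_i(U_i-Tp_ix_i),$$

and every term is nonnegative. Hence, with $\gamma:=R/T$, every $R$-safe algorithm satisfies, for all $d>0$,

$$p_ix_i\le \frac{U_i}T\le p_ix_i+\gamma,\qquad \theta_i\ge Z_i+d\Rightarrow x_i\le\frac\gamma d,\qquad \theta_i\le Z_i-d\Rightarrow x_i\ge1-\frac\gamma d. \tag{1}$$

Throughout, $L:=\ln(2KT^2)$ and $R_0:=250L^{3/2}\sqrt{KT}$. We have not optimized numerical constants.

## 3 MINIMAX OVERPAYMENT

Observations that ignore prices are easy to exploit. For fixed $m\ge2$, the `m-EXP3` algorithm of Reyzin et al. [2026] queries each expert with probability at least $(m-1)/(K-1)$. Each expert can then secure $(m-1)T/(K-1)$ by posting price 1. With equal means, every equilibrium has overpayment at least $(m-1)T$.

### 3.1 WARM-UP: ARBITRARY NO-REGRET ALGORITHMS

A regret guarantee that holds at all prices is enough to prevent this failure.

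**Theorem 1** (Overpayment of any safe algorithm)**.** *Let the algorithm be $R$-safe, with $1\le R\le T$. In every Nash equilibrium, at most one expert has expected revenue above $1000R$, and*

$$\mathbb E[W(p)]\le3001\,R\ln(eT/R).$$

The proof is in Appendix A.1. A minimax bandit algorithm run on the losses $\ell_t(i)+p_i$ is $O(\sqrt{KT})$-safe [Audibert and Bubeck, 2009]. It therefore overpays by $O(\sqrt{KT}\log T)$. We now show how to go below this rate.

### 3.2 AN ALGORITHM WITH RETAINERS

The algorithm uses three devices.

- **Retainer.** An expert who charges at most a small amount $w$ is queried in every round. This pays more than an uncompetitive expert could earn from being tested at a high price.
- **Surcharge.** Higher prices receive a logarithmic penalty when experts are compared. A ten percent price cut then outweighs the estimation noise at every price level.
- **Suspension.** A winner with a thin margin loses some rounds. This is needed only in Section 4, and setting $\rho=0$ turns it off.

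Fix a resolution $\eta$ with $50\sqrt{KL/T}\le\eta\le1$. Let $w$ be $2000L/(\eta T)$ rounded up to the grid, and define

$$n:=\lceil18L/\eta^2\rceil,\qquad \mathrm{rad}_k:=\sqrt{L/(2k)},\qquad h(p):=\begin{cases}0,&p\le w,\\ \eta\,(1+7\ln(p/w)),&p>w.\end{cases}$$

The condition on $\eta$ gives $T\ge10^4$ and $L\ge19$, and also

$$\frac{KL}\eta\le\frac{\eta T}{2500},\qquad Kn+2\le\frac T{100},\qquad wT\le\frac{2001L}\eta,\qquad w\le\frac\eta2,\qquad h\le4L\eta. \tag{2}$$

Expert $i$'s *score* is $s_i:=\mu_i+p_i+h(p_i)$. Let $\widehat\mu_{i,k}$ be the mean of its first $k$ observed losses, and let $\widehat s_{i,k}:=\widehat\mu_{i,k}+p_i+h(p_i)$. The screening step is successive elimination [Even-Dar et al., 2006] applied to scores. Hedge is always run on the losses $\ell_t(j)+p_j$.

**Algorithm 1** `RETAIN`

**Require:** prices $p$, resolution $\eta$, suspension parameter $\rho\ge0$

1. Retain $J\leftarrow\{i:p_i\le w\}$. In every round, query $S_t=J\cup\{I_t\}$.
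2. *Screening.* Set $A\leftarrow[K]$. For $k=1,\dots,n$, follow each $i\in A$ once, and then delete every $i$ with $\widehat s_{i,k}>\min_{j\in A}\widehat s_{j,k}+4\,\mathrm{rad}_k$.
3. Choose the *finalist* $F\leftarrow\arg\min_{i\in A}\widehat s_{i,n}$, breaking ties in a fixed order.
4. If $F\in J$, run Hedge on $J$ for all remaining rounds.
5. If $F\notin J$:
   - Set $M\leftarrow0$.
   - If $J\neq\emptyset$, set $D\leftarrow\min_{j\in J}(\widehat\mu_{j,n}+p_j)-(\widehat\mu_{F,n}+p_F)+\eta/3$. If also $0<D<2\sqrt{\rho p_F}$, set $M\leftarrow\lfloor T\min\{1/100,\rho/D\}\rfloor$.
   - Run Hedge on $J$ for $M$ rounds, and follow $F$ afterwards.

**Theorem 2** (Analysis of Algorithm 1)**.** *`RETAIN` is $(\rho+5L\eta)T$-safe. Every rationalizable $p$ has $p_2=\dots=p_K=w$ and*

$$W(p)\le3100\,\frac{KL}{\eta}+\sqrt{2T\ln K}.$$

For the analysis, draw each expert's sequence of observations in advance. Then $\widehat\mu_{i,k}$ is defined for all $k\le n$ and does not depend on the prices. Let

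$$\mathcal E:=\{|\widehat\mu_{i,k}-\mu_i|\le\mathrm{rad}_k\ \text{ for all } i\in[K],\ k\le n\}.$$

Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-1/T$. Note that $\mathrm{rad}_n\le\eta/6$. Write $s_\star:=\min_is_i$ and $g_i:=s_i-s_\star$.

**Lemma 3** (Screening)**.** *On $\mathcal E$, the finalist minimizes $\widehat s_{i,n}$ over all of $[K]$ under the fixed tie-breaking order, and $g_F\le\eta/3$. Expert $i$ is followed at most $\min\{n,1+18L/g_i^2\}$ times during screening.*

*Proof.* An expert deleted at step $k$ has $g_i>2\,\mathrm{rad}_k\ge2\,\mathrm{rad}_n$. So an expert with score $s_\star$ is never deleted, and its estimate at step $n$ is strictly below that of every deleted expert. This gives the first claim and $g_F\le2\,\mathrm{rad}_n$. An active expert is deleted once $g_i>6\,\mathrm{rad}_k$, that is, once $k>18L/g_i^2$. □

Let $\omega_{ij}(q,q')$ be the probability that $\widehat s_{i,n}$ ranks ahead of $\widehat s_{j,n}$ when $p_i=q$ and $p_j=q'$. It is nondecreasing in $q'$, and

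$$\omega_{ij}(q,q')+\omega_{ji}(q',q)=1. \tag{3}$$

The next lemma shows that an expert who forgoes the retainer must be favored against each rival's highest price.

**Lemma 4** (Undercutting)**.** *Let $q>w$, and suppose $\omega_{ij}(q,\bar q)\le1/2$ for some $j\ne i$. Against any distribution of the other prices under which $p_j\le\bar q$, price $q$ earns expert $i$ at most $0.65$ times its best-response revenue.*

*Proof.* Let $V$ be the best-response revenue. Posting $w$ shows that $V\ge wT\ge2000L/\eta$. Let $y$ be the score of $i$ at price $q$, and let

$$G:=\Big\{\min_{k\ne i}s_k>y-\frac q{10}-\frac\eta3\Big\}.$$

This event depends only on the other experts' prices. We first claim that

$$V\ge0.88\,qT\,\mathbb P(G). \tag{4}$$

Let $q'$ be $0.9q$ rounded down to the grid. Since $qT\ge2000$, we have $q'\ge0.899q$. If $q'\le w$, then $V\ge wT\ge q'T$ and (4) holds. Otherwise, moving to $q'$ lowers the score by at least

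$$q/10+7\eta\ln(10/9)>q/10+2\eta/3 .$$

On $G$, every rival then trails by more than $\eta/3$. On $G\cap\mathcal E$, expert $i$ is therefore the finalist and is followed in at least $0.98T$ rounds. Since $0.899\cdot0.98\,(1-1/T)\ge0.88$, this proves (4).

Next we bound the revenue at price $q$, in three parts.

- The event $\mathcal E^c$ contributes at most 1.
- On $G\cap\mathcal E$, expert $i$ receives at most $T/100$ screening queries. It receives later queries only if it ranks ahead of $j$. Given the prices, this has probability at most $1/2$. The contribution is at most $0.51\,qT\,\mathbb P(G)$.
- On $G^c\cap\mathcal E$, we have $g_i\ge q/10+\eta/3$. So $i$ is not the finalist, and $g_i^2\ge2q\eta/15$. By Lemma 3, it earns at most $1+135L/\eta$.

By (4), the total is at most $\frac{0.51}{0.88}V+136L/\eta\le0.58V+0.07V$. □

*Proof of Theorem 2.* **Prices.** Let the sets $Q_i$ be as in the definition of rationalizability, and let $\bar p_i:=\max Q_i$. Suppose $\bar p_i>w$ for some $i\ge2$. Lemma 4 gives $\omega_{i1}(\bar p_i,\bar p_1)>1/2$. By (3), $\omega_{1i}(\bar p_1,\bar p_i)<1/2$, so Lemma 4 applied to expert 1 gives $\bar p_1\le w$. At these two prices, $s_i\ge s_1+\eta$. Then $i$ cannot rank ahead of 1 on $\mathcal E$, so $\omega_{i1}(\bar p_i,\bar p_1)\le1/T$, a contradiction. A price below $w$ earns strictly less than $w$ does. Hence $Q_i=\{w\}$ for all $i\ge2$.

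**Costs.** Now fix any $p$. If $J\ne\emptyset$, let $b:=\min_{j\in J}\theta_j\ge s_\star$. The bill is $\mathbb E\sum_t\theta_{I_t}$ plus the fees of experts who are queried but not followed. These fees total at most $KwT\le2001KL/\eta$. The event $\mathcal E^c$ contributes at most 2 to $\mathbb E\sum_t\theta_{I_t}$.

Condition on the first $n$ observations of each expert, and suppose that $\mathcal E$ holds. A screening round spent on $i$ costs $\theta_i\le s_\star+\min\{g_i,2\}$. By Lemma 3, its total excess over $s_\star$ is at most $n\eta$ if $g_i\le\eta$, and at most $2+18L/\eta$ otherwise. Both quantities are at most $19L/\eta$.

Hedge uses fresh observations. By Lemma 13, its rounds cost at most $b$ each in expectation, plus $\sqrt{2T\ln K}$ in total. The additive terms so far sum to at most

$$\Gamma:=2021KL/\eta+\sqrt{2T\ln K}\le\eta T.$$

If $F\in J$, then $b\le s_F\le s_\star+\eta/3$. If $F\notin J$, then $\theta_F\le s_F-\eta<s_\star$. In the latter case, when $J\neq\emptyset$, the margin $\delta:=b-\theta_F$ satisfies

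$$0<\delta\le D<\delta+\eta. \tag{5}$$

The suspension therefore costs an extra $M\delta\le\rho T$ compared with following $F$. Combining the cases,

$$B(p)\le T(s_\star+\eta/3+\rho)+\Gamma,\qquad\text{and}\qquad B(p)\le Tb+\Gamma\ \text{ if }J\ne\emptyset. \tag{6}$$

Since $s_\star\le\theta_\star+4L\eta$, the first bound gives the regret guarantee. For rationalizable $p$, we have $b\le\mu_2+w$. The second bound then gives $W(p)\le wT+\Gamma$, which implies the stated inequality. □

The experts need not optimize exactly. By Lemma 4, the overpayment bound still holds if "best response" is weakened to "earns at least two thirds of the best-response revenue".

### 3.3 BELOW THE FULL-INFORMATION RATE

The term $\sqrt{2T\ln K}$ is the cost of learning which retained expert is best. A retained expert is paid whether or not it is followed, so a very small reward will induce it to reveal its mean through its price. Unlike Theorem 2, the next result relies on precise optimization and on a fine price grid.

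**Theorem 5** (Prices as reports)**.** *If $N\ge T^3$, a variant of `RETAIN` is $5L\eta T$-safe and has $W(p)\le3100KL/\eta$ at every rationalizable $p$.*

The proof is in Appendix A.2. Taking $\rho=0$ and $\eta=R/(5LT)$ in Theorems 2 and 5 gives the following bound.

**Corollary 6.** *Let $R_0\le R\le T$, and suppose that $R\le K\sqrt T$ or $N\ge T^3$. Then some $R$-safe algorithm has $W(p)\le16000\,L^2KT/R$ on every instance and at every rationalizable $p$.*

## 4 PROBLEM-DEPENDENT OVERPAYMENT

When $\Delta>0$, the informed buyer gives the whole surplus $\Delta T$ to expert 1. A learner with a regret allowance can recover part of it. If expert 1 leaves a margin $\delta$, the learner can afford to withhold a fraction $\rho/\delta$ of the rounds. The retainer keeps the other experts from raising their prices in response.

**Theorem 7** (Saving under Algorithm 1)**.** *If $\rho\ge5L\eta$, then under `RETAIN` every rationalizable $p$ satisfies*

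$$W(p)\le-2T\sqrt{\rho\Delta}+700\rho T .$$

*Proof of Theorem 7.* By (2) and Theorem 2, we have $h\le\rho$, $\eta\le\rho/95$ and $W(p)\le\rho T$, and the regret is at most $2\rho T$. If $\Delta\le10^5\rho$, then $2T\sqrt{\rho\Delta}\le633\rho T$ and the claim follows. So assume $\Delta>10^5\rho$.

All other experts post $w$, so $p_1$ maximizes $U_1(\cdot,w,\dots,w)$. Put $\Delta':=\Delta+w$. At a price $q>w$, expert 1 leaves the margin $\delta=\Delta'-q$. Define

$$f(a):=(\sqrt{a+\rho}-\sqrt\rho)^2,\qquad\text{so that}\qquad f(a)+2\sqrt{\rho f(a)}=a .$$

Then $f(\Delta')\ge\Delta'-2\sqrt{\rho\Delta'}\ge0.993\Delta'$, and hence $\Delta'-f(\Delta')\ge1.9\sqrt{\rho\Delta'}$.

*A price that avoids suspension.* Let $q$ be $f(\Delta')$ rounded down to the grid. Then $w<q\le\Delta\le1$ and $\delta\ge2\sqrt{\rho q}$. Every rival has score gap at least $\delta-\rho\ge\sqrt{\rho\Delta'}$. On $\mathcal E$, expert 1 is thus the finalist, and by (5) it is not suspended. By Lemma 3, it is followed in all but at most $K+18KL/(\rho\Delta')$ rounds. Rounding and the event $\mathcal E^c$ each cost at most 1. So its best-response revenue satisfies

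$$U_1(p)\ge Tf(\Delta')-2-K-18KL/\rho\ge T\big(f(\Delta')-\eta\big). \tag{7}$$

In particular, $p_1>w$. Also $p_1<\Delta'$. Otherwise $s_1\ge s_2+\eta$ and $\omega_{12}(p_1,w)\le1/T$, contrary to Lemma 4.

*Higher prices earn less.* Let $a:=\Delta'+\eta$, and suppose that $p_1>f(a)$. Then $d:=a-p_1=\delta+\eta$ satisfies $0<d<2\sqrt{\rho p_1}$. On $\mathcal E$, expert 1 is either not the finalist or, by (5), is suspended. In both cases it misses at least $T\min\{1/100,\rho/d\}-1$ rounds. We have

$$(a-d)(1-\rho/d)\le(\sqrt a-\sqrt\rho)^2=f(a-\rho),$$

and therefore

$$U_1(p)/T\le\max\{0.99\Delta',\ f(\Delta'+\eta-\rho)\}+2/T .$$

The first entry is at most $f(\Delta')-0.003\Delta'$. The second is at most $f(\Delta')-(\rho-\eta)/2$, because $f'\ge1/2$ between the two arguments. Both are below $f(\Delta')-2\eta$. Since $2/T\le\eta$, this contradicts (7).

Hence $p_1\le f(\Delta'+\eta)\le\Delta-2\sqrt{\rho\Delta}+3\rho$. The regret bound now gives

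$$B(p)\le T(\mu_1+p_1)+2\rho T\le T\mu_2-2T\sqrt{\rho\Delta}+5\rho T. \qquad\square$$

**Corollary 8** (Implications of Theorem 7)**.** *Let $2R_0\le R\le T$. With $\eta=50\sqrt{KL/T}$ and $\rho=(R-R_0)/T$, `RETAIN` is $R$-safe, and every rationalizable $p$ satisfies*

$$W(p)\le-2\sqrt{\Delta(R-R_0)T}+700R .$$

This follows because $5L\eta T=R_0$. The algorithm does not need to know $\Delta$. For constant $\Delta$, large $T$ and $R=2R_0$, it has regret $\widetilde O(\sqrt{KT})$ and pays $\Omega(K^{1/4}T^{3/4})$ less than the informed buyer.

## 5 LOWER BOUND ANALYSIS

Both lower bounds exhibit a price that secures a certain revenue whatever the other experts post. They therefore hold in every equilibrium, including the one the learner prefers, and also in coarse correlated equilibria.

### 5.1 A LOWER BOUND ON MINIMAX OVERPAYMENT

An $R$-safe learner cannot ignore an expert who charges about $R/T$. It must test that expert about $(T/R)^2$ times, and so pays it about $T/R$.

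**Theorem 9** (Worst-case lower bound)**.** *Let $\sqrt T\le R\le T/24$, and let all losses be $\mathrm{Bernoulli}(1/2)$. For every $R$-safe algorithm and every Nash equilibrium,*

$$\mathbb E[W(p)]\ge\frac{KT}{216R}.$$

*Proof of Theorem 9.* Let $\gamma=R/T$. Fix an expert $i$, let it post a grid price in $[\gamma,2\gamma]$, and fix any prices for the others. We show that $U_i\ge T/(216R)$. If $x_i\ge1/4$, then $U_i\ge R/4\ge T/(4R)$. So assume $x_i<1/4$.

Consider the alternative instance with the same prices in which $i$ has $\mathrm{Bernoulli}(1/2-\varepsilon)$ losses, where $\varepsilon:=6\gamma\le1/4$. There its offer leads by at least $4\gamma$. By (1), it is followed in an expected fraction at least $3/4$ of the rounds.

The fraction of rounds spent following $i$ is a $[0,1]$-valued function of the transcript. So the two transcript laws $\mathbb P$ and $\mathbb P'$ are at total variation distance at least $1/2$. By Lemma 14,

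$$\tfrac12\le D_{\rm KL}(\mathbb P\|\mathbb P')=-\tfrac12\ln(1-4\varepsilon^2)\,\mathbb E[O_i]\le3\varepsilon^2\,\mathbb E[O_i].$$

Thus $U_i\ge\gamma/(6\varepsilon^2)=T/(216R)$. Each expert earns at least this much in equilibrium. All means are equal, so $W=\sum_iU_i$. □

Together with Corollary 6, this gives the main result.

**Corollary 10** (The tradeoff)**.** *Let $R_0\le R\le T/24$, and suppose that $R\le K\sqrt T$ or $N\ge T^3$. Then*

$$\frac1{216}\cdot\frac{KT}R\ \le\ W^\star(R)\ \le\ 16000L^2\cdot\frac{KT}R .$$

For $C\sqrt{KT}\le R\le\min\{R_0,T/24\}$, with $C$ a large enough constant, Theorems 1 and 9 also give $W^\star(R)=\widetilde\Theta(KT/R)$. Setting $R=\sqrt{mKT}$ yields the statement in the introduction.

Theorem 9 also applies to `m-EXP3` with $m$ tuned to the prices, which is $O(\sqrt{KT\log K})$-safe. At zero prices, that algorithm has regret $O(\sqrt{T\log K})$. For large $T$, it pays $K$ identical experts $\Omega(\sqrt{KT/\log K})$ in every equilibrium.

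### 5.2 AN INSTANCE-DEPENDENT LOWER BOUND

**Theorem 11** (Largest possible saving)**.** *For every $R>0$, every $R$-safe algorithm, every instance and every Nash equilibrium,*

$$\mathbb E[W(p)]\ge-2\sqrt{\Delta RT}-1 .$$

*Proof of Theorem 11.* We always have $W\ge U_1-\Delta T$. This suffices when $\Delta\le\gamma=R/T$. Otherwise, put $d:=\sqrt{\gamma\Delta}$, and let expert 1 post $\Delta-d$ rounded down to the grid. Its offer leads by at least $d$, whatever the others post. By (1), it earns at least

$$T(\Delta-d)(1-\gamma/d)-1\ge\Delta T-2\sqrt{\Delta RT}-1. \qquad\square$$

Combining this with Corollary 8 determines the leading constant.

**Corollary 12.** *Suppose that $R/R_0\to\infty$ and $R/(\Delta T)\to0$. Then `RETAIN`, tuned as in Corollary 8, saves $(2+o(1))\sqrt{\Delta RT}$ relative to $T\mu_2$ in every equilibrium. No $R$-safe algorithm saves asymptotically more in any equilibrium.*

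## 6 CONCLUSION

When experts price their own observations, a regret guarantee obliges the learner to test them, and they can charge for this obligation. The product of worst-case regret and optimal equilibrium overpayment is $\widetilde\Theta(KT)$. A larger regret allowance also lowers the price of a clearly best expert, with sharp leading term $2\sqrt{\Delta RT}$.

A factor of order $\log^2T$ remains between the bounds of Corollary 10. Our model assumes stochastic losses, zero production costs, prices posted once, and experts who know one another's quality. Private production costs and a limited number of price revisions are natural next cases. The collusion results of Braverman et al. [2019] suggest that unrestricted revision behaves differently.

# SUPPLEMENTARY

## A APPENDIX FOR SECTION 3

### A.1 PROOF OF THEOREM 1

Fix a Nash equilibrium, so that the offers $\theta_k$ are independent. Let $\gamma=R/T\ge1/N$ and $d:=20\gamma$. Let $T\pi_i$ be the equilibrium revenue of expert $i$.

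For $21\gamma\le v\le1$, expert $i$ could post $v-d$ rounded down to the grid. By (1),

$$\pi_i\ge0.95\,(v-21\gamma)\,\mathbb P(Z_i>\mu_i+v). \tag{8}$$

**Step 1: a high earner wins most close contests.** Suppose $\pi_i>1000\gamma$. Let $q$ be any price in its support, and let $y:=\mu_i+q$. Then $q\ge\pi_i>1000\gamma$. Applying (8) with $v=q-3d$ and with $v=q/2$ gives

$$q\,\mathbb P(Z_i>y-3d)\le\pi_i/0.87,\qquad q\,\mathbb P(Z_i>y-q/2)\le\pi_i/0.45 .$$

By (1), $qx_i\le2\gamma$ when $Z_i\le y-q/2$, and $x_i\le1/20$ when $Z_i\le y-d$. Price $q$ earns exactly $T\pi_i$, so

$$\pi_i\le3\gamma+\frac{\pi_i}{20\cdot0.45}+q\,\mathbb E\big[x_i\mathbf 1\{Z_i>y-d\}\mid\theta_i=y\big].$$

The last term is therefore at least $0.88\pi_i$. Since $0.88\cdot0.87>3/4$,

$$\mathbb E\big[x_i\mathbf 1\{Z_i>y-d\}\mid\theta_i=y\big]\ge\tfrac34\,\mathbb P(Z_i>y-3d), \tag{9}$$

and the left side is positive.

**Step 2: there is at most one high earner.** Suppose that $i\ne j$ both have $\pi_i,\pi_j>1000\gamma$. Let $z_k$ be the largest offer in the support of expert $k$. Put $z:=\min_kz_k$ and $a:=z-2d$. Positivity in (9) at the largest offers shows that $z_i,z_j\in[z,z+d)$.

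Applying (9) to $j$ at $y=z_j$ gives

$$\mathbb P(Z_j>z-d)\ge\mathbb P(Z_j>z_j-d)\ge\tfrac34\,\mathbb P(Z_j>z_j-3d)\ge\tfrac34\,\mathbb P(Z_j>a).$$

By independence, $\prod_{k\ne j}\mathbb P(\theta_k>z-d\mid\theta_k>a)\ge3/4$. In particular, the factor with $k=i$ is at least $3/4$.

Every offer $y>z-d$ in the support of $i$ satisfies $y-3d<a<y-d$. So (9) gives $\mathbb E[x_i\mid\theta_i=y,\ Z_i>a]\ge3/4$. Multiplying the two bounds,

$$\mathbb E[x_i\mid\theta_k>a\text{ for all }k]\ge9/16 .$$

The conditioning event has positive probability, and the same bound holds for $j$. This contradicts $x_i+x_j\le1$.

**Step 3: the bill.** Some $i\in\{1,2\}$ has $\pi_i\le1000\gamma$. For $0<v\le1$,

$$\mathbb P(\theta_\star>\mu_2+v)\le\mathbb P(Z_i>\mu_i+v)\le\min\{1,3000\gamma/v\}.$$

This follows from (8) when $v\ge42\gamma$ and is trivial otherwise. Since $\theta_\star\le\mu_2+1$, integration gives $\mathbb E[\theta_\star]\le\mu_2+3000\gamma\ln(e/\gamma)$. The bound $B(p)\le T\theta_\star+R$ completes the proof. □

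### A.2 PROOF OF THEOREM 5

We reward each retained expert with a Brier [1950] score. Paying a scoring reward through the number of rounds an arm receives is an idea from Braverman et al. [2019].

Read a price $p_i\le w$ as the report $\xi_i:=2T(1-p_i/w)$, and call it *valid* if $\xi_i\le1$. Since $N\ge T^3$ and $wT\ge2$, the available reports start at 0 and are spaced at most $1/T$ apart. Let $X_i$ be the first observed loss of expert $i$. For a valid price, define $\psi_i$ by

$$p_i(T-\psi_i)=w\big(T-\tfrac12-\tfrac12(\xi_i-X_i)^2\big). \tag{10}$$

The right side lies between $w(T-1)\ge p_i(T-1)$ and $w(T-\frac12)\le p_iT$. Hence $\psi_i\in[0,1]$. For an invalid retained price, set $\psi_i:=1$.

Run `RETAIN` with $\rho=0$ and two changes.

1. In the last two rounds, follow two distinct experts fixed in advance. With probability $\psi_i$, omit retained expert $i$ from one of these rounds in which it is not followed.
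2. In place of Hedge, consider the retained experts whose value $\widehat\mu_{j,n}+p_j$ is within $\eta/3$ of the smallest in $J$. Follow the one with the lowest report.

**Regret.** On $\mathcal E$, the candidates in change 2 include a retained expert $j^\star$ with $\theta_{j^\star}=b$. Every candidate has an offer of at most $b+2\eta/3$. The last two rounds add at most 4 to $\sum_t\theta_{I_t}$. So (6) holds with $\sqrt{2T\ln K}$ replaced by $2\eta T/3+4$. The regret is at most $(4L+3)\eta T\le5L\eta T$.

**Prices.** The proof of Lemma 4 applies with the same constants, for three reasons.

- Posting $w$ secures at least $w(T-1)\ge1999L/\eta$. This suffices for the case $q'\le w$ of (4), and for $136L/\eta\le0.07V$.
- An unretained finalist is still followed in at least $0.98T$ rounds, by (2).
- The last two rounds add at most 1 to an unretained expert's revenue, which the term $136L/\eta$ absorbs.

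As in Theorem 2, every rationalizable $p$ therefore has $p_i\le w$ for all $i\ge2$.

By (10), a valid price earns

$$w\big(T-\tfrac12-\tfrac12\mathrm{Var}(X_i)-\tfrac12(\xi_i-\mu_i)^2\big)\ge w(T-1),$$

whatever the other prices are. An invalid retained price earns less than $w(T-1)$. So every retained expert in a rationalizable vector makes a valid report with $|\xi_i-\mu_i|\le1/T$.

**Overpayment.** On $\mathcal E$, the expert $j$ chosen in change 2 has $\xi_j\le\xi_{j^\star}$. Hence $\mu_j\le\mu_{j^\star}+2/T$. Valid prices differ by at most $w/(2T)$, so $\theta_j\le b+3/T$. The second bound in (6) thus holds with $\sqrt{2T\ln K}$ replaced by $7$. Since $b\le\mu_2+w$,

$$W(p)\le wT+2021KL/\eta+7\le3100KL/\eta. \qquad\square$$

## B STANDARD TOOLS

**Lemma 13** (Hedge; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)**.** *With full information on at most $K$ experts and losses in $[0,2]$, Hedge tuned for $T'$ rounds has expected regret at most $\sqrt{2T'\ln K}$.*

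**Lemma 14** (Pinsker's inequality and the KL chain rule; Lattimore and Szepesvári, 2020, Chapters 14 and 15)**.** *Any two probability measures satisfy $D_{\rm KL}(\mathbb P\|\mathbb P')\ge2\|\mathbb P-\mathbb P'\|_{\rm TV}^2$. Suppose they are the transcript laws of one algorithm, at the same prices, on two instances that differ only in expert $i$'s loss distribution, $\nu_i$ or $\nu_i'$. Then $D_{\rm KL}(\mathbb P\|\mathbb P')=\mathbb E_{\mathbb P}[O_i]\,D_{\rm KL}(\nu_i\|\nu_i')$.*
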